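# Short proofs of conditional validity results for inductive conformal predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk (2012) showed that the coverage probability of an inductive conformal predictor, given its training set, obeys a binomial tail bound that is exact for continuous scores. This note derives the bound and its exactness from one fact, used twice: the probability of a countable nested union is the supremum of the probabilities of its members. The proof needs no order statistics, quantiles, or transformation of the scores, and ties need no attention. We also deduce both cases of Vovk's impossibility result for object conditional validity from a single inequality, without the total variation distance.

## 1 Introduction

Inductive conformal predictors (Papadopoulos et al., 2002) attain a prescribed coverage probability on average over training sets. The main theorem of Vovk (2012), his Propositions 2a and 2b, says that they nearly attain it for most individual training sets. His other substantial result, Proposition 4, is a version of a lemma of Lei and Wasserman (2014). It says that no useful predictor can guarantee coverage conditionally on the test object. This note proves both results in full.

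The shortest earlier proofs of the main theorem that we know first express the predictor through an order statistic of the scores. One approach then compares that statistic with a population quantile (Vovk, 2012; Duchi, 2025, Section 2.1). The other reduces the problem to uniform order statistics, as in the theory of tolerance regions (Wilks, 1941; Scheffé and Tukey, 1945; Hulsman, 2022; Angelopoulos et al., 2026, Section 4.1). Both start from a count, the conformal p-value, and both return to a count to get the binomial bound. The proof below works with counts throughout.

The principle that nested prediction sets need no union bound is known. It is explicit in Bates et al. (2021, Theorem 1), and Lee et al. (2023, Appendix F) apply it to a discrete grid by passing to the smallest bad threshold. Our observation is that no extreme threshold has to be located. The bad event *equals* a nested union of binomial events, so the bound and its converse come from the same identity.

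Section 2 sets up notation and Section 3 proves the main theorem. Section 4 proves the negative result. There we borrow from Angelopoulos et al. (2026, Theorem 4.5) the device of adding a small atom at the test object, and simplify the rest of their argument. Section 5 concludes, and Appendix A compares the proofs step by step with earlier ones.

## 2 Inductive conformal predictors

Examples $z=(x,y)$ belong to a product $\mathbf Z=\mathbf X\times\mathbf Y$ of measurable spaces; $x$ is the object and $y$ the label. Of the training examples $z_1,\dots,z_l$, the first $m<l$ form the *proper training set* and the other $n:=l-m$ form the *calibration set*. Given a measurable function $A:\mathbf Z^m\times\mathbf Z\to\mathbb R$, put
$$
\alpha(z):=A((z_1,\dots,z_m),z),\qquad
N(t):=\left|\{i=m+1,\dots,l\mid\alpha(z_i)\le t\}\right|.
$$
The *inductive conformal predictor* (ICP) at significance level $\epsilon\in[0,1]$ is
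$$
\Gamma^\epsilon(z_1,\dots,z_l):=\left\{z\in\mathbf Z\;\middle|\;\frac{N(\alpha(z))+1}{n+1}>\epsilon\right\}.
$$
Setting $k:=\lfloor\epsilon(n+1)-1\rfloor$, we have $k\le\epsilon n$ and
$$
z\notin\Gamma^\epsilon(z_1,\dots,z_l)\iff N(\alpha(z))\le k. \tag{1}
$$

The random examples $Z_i=(X_i,Y_i)$ are independent with a common distribution $P$. We write $\operatorname{bin}_{n,p}$ for the binomial distribution function with $n$ trials and success probability $p$; in particular, $\operatorname{bin}_{n,p}(-1)=0$.

## 3 Training conditional validity

The training conditional probability of error is
$$
R:=1-P(\Gamma^\epsilon(Z_1,\dots,Z_l)).
$$
The predictor $\Gamma^\epsilon$ is *$(E,\delta)$-valid* if $P^l(R>E)\le\delta$ for every $P$. When the proper training set is fixed, $P^n$ denotes probability over the calibration set, and $F(t):=P\{z\mid\alpha(z)\le t\}$ is the distribution function of the score.

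The next two statements are Vovk's Propositions 2a and 2b.

**Proposition 1a.** *Let $\epsilon,\delta\in[0,1]$ and $E\ge\epsilon+\sqrt{-\ln\delta/(2n)}$. Then $P^n(R>E)\le\delta$ for every $P$ and every proper training set. In particular, $\Gamma^\epsilon$ is $(E,\delta)$-valid.*

**Proposition 1b.** *Let $\epsilon,\delta,E\in[0,1]$. For every $P$ and every proper training set,*
$$
P^n(R>E)\le\operatorname{bin}_{n,E}(k), \tag{2}
$$
*and so $\Gamma^\epsilon$ is $(E,\delta)$-valid whenever $\delta\ge\operatorname{bin}_{n,E}(k)$.*

*Suppose further that $(\epsilon,E)\ne(1,1)$. Then (2) is an equality when $F$ is continuous. Hence the condition $\delta\ge\operatorname{bin}_{n,E}(k)$ is also necessary if, for some $P$, the function $F$ is continuous for almost all proper training sets.*

Call a family of events *nested* if, of any two members, one contains the other. For a countable nested family,
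$$
\mathbb P\Bigl(\bigcup_j B_j\Bigr)=\sup_j\mathbb P(B_j), \tag{3}
$$
with $\sup\emptyset:=0$. This is continuity of measure, since each finite union $B_1\cup\dots\cup B_j$ is itself a member of the family.

*Proof of Propositions 1a and 1b.* Fix $P$ and the proper training set, and let $q$ range over the rationals. The function $N$ is nondecreasing and is constant on a short interval $[t,t+h)$ starting at any given $t$. So, by (1), the ICP errs on $z$ exactly when some $q$ satisfies $\alpha(z)\le q$ and $N(q)\le k$. Applying (3) to the test example gives
$$
R=P\Bigl(\bigcup_{q:\,N(q)\le k}\{z\mid\alpha(z)\le q\}\Bigr)=\sup_{q:\,N(q)\le k}F(q).
$$
Thus $R>E$ exactly when some $q$ satisfies $F(q)>E$ and $N(q)\le k$. The events $\{N(q)\le k\}$ are also nested, and $N(q)$ is binomial with parameters $n$ and $F(q)$. Applying (3) to the calibration set gives
$$
P^n(R>E)=P^n\Bigl(\bigcup_{q:\,F(q)>E}\{N(q)\le k\}\Bigr)=\sup_{q:\,F(q)>E}\operatorname{bin}_{n,F(q)}(k). \tag{4}
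$$

All the claims can be read off (4).

- Inequality (2) holds because $\operatorname{bin}_{n,p}(k)$ is nonincreasing in $p$ (Lemma 1 below).
- If $F$ is continuous and $E<1$, the values $F(q)>E$ come arbitrarily close to $E$. Since $\operatorname{bin}_{n,p}(k)$ is a polynomial in $p$, (2) is an equality. If $\epsilon<E=1$, both sides of (2) are $0$.
- Proposition 1a is trivial if $E\ge1$, or if $\epsilon=0$ (when $R=0$). Otherwise (2) and Lemma 1 give $P^n(R>E)\le e^{-2n(E-\epsilon)^2}\le\delta$.

Averaging over the proper training set yields the statements about $(E,\delta)$-validity. ∎

The two properties of the binomial distribution used above are standard, the second being a case of the inequality of Hoeffding (1963). For completeness we include the usual coupling and change-of-measure arguments.

**Lemma 1.** *The function $p\mapsto\operatorname{bin}_{n,p}(k)$ is nonincreasing. If $0<\epsilon\le E<1$ and $k\le\epsilon n$, then $\operatorname{bin}_{n,E}(k)\le e^{-2n(E-\epsilon)^2}$.*

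*Proof.* The number $\operatorname{bin}_{n,p}(k)$ is the probability that at most $k$ of $n$ independent uniform points of $[0,1]$ fall in $[0,p]$, and this event shrinks as $p$ grows. For $0\le j\le k$ and $p\in[\epsilon,E]$,
$$
\frac{d}{dp}\ln\left(p^j(1-p)^{n-j}\right)=\frac{j-np}{p(1-p)}\le-4n(p-\epsilon).
$$
Integrating gives $E^j(1-E)^{n-j}\le e^{-2n(E-\epsilon)^2}\epsilon^j(1-\epsilon)^{n-j}$. Multiply by $\binom nj$ and sum over $j\le k$. ∎

**Remark.** Our statements correct two slips in the original ones.

- The last display of Vovk's Proposition 2a has coverage $1-\epsilon$ where his proof gives $1-E$. The former cannot be intended: for $\epsilon=1/2$, odd $n$, and continuous $F$, (4) gives $P^n(R>\epsilon)=1/2$.
- The converse in his Proposition 2b must exclude $\epsilon=E=1$, since every predictor is $(1,\delta)$-valid while $\operatorname{bin}_{n,1}(n)=1$.

**Remark.** Vovk points out that his bound resembles the hold-out bound (Langford, 2005). Identity (4) explains why. Each term of the supremum is the probability that a fixed predictor $\{z\mid\alpha(z)>q\}$, with error rate above $E$, makes at most $k$ errors on a hold-out set. Independence is used only to evaluate these terms: the identity
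$$
\mathbb P(R>E)=\sup_{q:\,F(q)>E}\mathbb P(N(q)\le k)
$$
holds under any joint distribution of the calibration examples.

## 4 Object conditional validity

Now let $\Gamma$ be any set predictor. It outputs $\Gamma(z_1,\dots,z_l,x)\subseteq\mathbf Y$, and the relation $y\in\Gamma(z_1,\dots,z_l,x)$ is jointly measurable. Let $P_{\mathbf X}$ be the marginal of $P$ on $\mathbf X$, and let $\epsilon\in(0,1)$. The predictor has *$1-\epsilon$ object conditional validity* if
$$
P^{l+1}\left(Y_{l+1}\notin\Gamma(Z_1,\dots,Z_l,X_{l+1})\mid X_{l+1}=x\right)\le\epsilon \tag{5}
$$
for every $P$ and $P_{\mathbf X}$-almost every $x$. Write $\Gamma_x:=\Gamma(Z_1,\dots,Z_l,x)$, and let $\Lambda$ be Lebesgue measure.

**Proposition 2.** *Suppose that singletons in $\mathbf X$ are measurable and that $\Gamma$ has $1-\epsilon$ object conditional validity. For every $P$ and every $x$ with $P_{\mathbf X}(\{x\})=0$,*
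$$
P^l(y\in\Gamma_x)\ge1-\epsilon\quad\text{for all }y\in\mathbf Y, \tag{6}
$$
*and, if $\mathbf Y=\mathbb R$,*
$$
P^l(\Lambda(\Gamma_x)=\infty)\ge1-\epsilon. \tag{7}
$$

This contains Vovk's Proposition 4, which assumes that $\mathbf X$ is a separable metric space and reaches the conclusions for almost all such $x$. The strengthening from almost all $x$ to all $x$ is already present in Angelopoulos et al. (2026).

*Proof.* For $t\in(0,1)$ and a probability distribution $\nu$ on $\mathbf Y$, let
$$
Q:=(1-t)P+t(\delta_x\times\nu),
$$
where $\delta_x$ is the unit mass at $x$. As $Q_{\mathbf X}(\{x\})=t>0$, inequality (5) for $Q$ holds at this particular $x$. Under $Q^{l+1}$, given $X_{l+1}=x$, the label $Y_{l+1}$ has distribution $\nu$ and is independent of the training set. Expanding the product shows that $Q^l\ge(1-t)^lP^l$. Therefore
$$
\epsilon\ge\int\nu(\mathbf Y\setminus\Gamma_x)\,dQ^l\ge(1-t)^l\int\nu(\mathbf Y\setminus\Gamma_x)\,dP^l. \tag{8}
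$$
For (6), take $\nu=\delta_y$ and let $t\downarrow0$. For (7), take $\nu$ uniform on $[0,1/t]$. The integrand is then at least $\max(1-t\Lambda(\Gamma_x),0)$, which increases to the indicator of $\{\Lambda(\Gamma_x)<\infty\}$ as $t\downarrow0$. Monotone convergence gives $\epsilon\ge P^l(\Lambda(\Gamma_x)<\infty)$. ∎

**Remark.** The loss in (8) is multiplicative, so the inequality is informative even for fixed $t$. Suppose (5) is required only at objects of probability at least $1/(l+1)$. Taking $t=1/(l+1)$ and $\nu=\delta_y$ still gives $P^l(y\notin\Gamma_x)\le e\epsilon$ at every non-atom $x$. The usual total variation estimate would give only $\epsilon+1-(1-t)^l$, which exceeds $1/2$.

## 5 Conclusion

The main theorem of Vovk (2012), including its converse and the case of tied scores, follows from identity (4). Both cases of his negative result follow from inequality (8). The results themselves are not new, and the best earlier proofs were already short. The simplification consists in removing the auxiliary constructions listed below.

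## Appendix A. Comparison with earlier proofs

**The quantile proof** (Vovk, 2012; Duchi, 2025) takes four steps before it can apply a binomial estimate:

1. Rewrite the ICP in terms of an order statistic.
2. Introduce a population quantile and bound the mass on one side of it, allowing for an atom there.
3. Show that $R>E$ forces the order statistic past that quantile.
4. Translate this event back into a count.

In Section 3, steps 1 and 4 do not arise, and steps 2 and 3 are replaced by the two applications of (3). In particular, one never has to distinguish $F(t)$ from $F(t-)$ or adopt conventions for infinite quantiles. The value of (4) for discontinuous $F$ can also be extracted from Vovk's proof, after his case analysis of atoms.

**The tolerance region proof** also begins with step 1. It then represents the scores as $F^{-1}(U_i)$ with uniform $U_i$, checks that this map respects order statistics, and handles ties through $F(F^{-1}(u)-)\le u$. Finally it identifies the tail of a uniform order statistic with a binomial probability. It avoids the one-sentence monotonicity argument of Lemma 1, but needs the generalized inverse and its properties, none of which is used here.

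**The empirical process proof** of Bian and Barber (2023) relies on the Dvoretzky–Kiefer–Wolfowitz inequality. It gives the exponential bound but not the exact binomial one.

**For the negative result**, Vovk argues by contradiction. He shrinks an exceptional set using separability and controls total variation through the Hellinger distance. The simplest earlier proof we know is that of Angelopoulos et al. (2026). It adds a point mass and bounds the total variation between product measures to obtain (6), and then deduces (7) by a separate truncation argument. Section 4 replaces the distance estimate by $Q^l\ge(1-t)^lP^l$. It also leaves $\nu$ free, so that (7) follows from the same inequality by a single limit.

Tibshirani et al. (2026, Section 5) give another proof, based on the Kraft–Le Cam testing bound. They assume validity at every point of the support, rather than almost everywhere as in (5), and they also use total variation and truncation.
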